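\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{crr}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bA}{\mathbb A}
\newcommand{\bC}{\mathbb C}
\newcommand{\bD}{\mathbb D}
\newcommand{\cP}{\mathcal P}
\newcommand{\m}{\mathfrak m}

\begin{document}

\title[A short proof of a theorem on quantum information]
{A short proof of the Paszkiewicz--Sobieszek theorem on quantum information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be a density operator on an infinite-dimensional separable complex
Hilbert space. Let $I$ be a symmetric real function of finite partitions of the
identity into projections that are zero or of infinite rank, and suppose that
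$I$ is additive on physically independent partitions. Under continuity and
boundedness assumptions on two-element partitions, Paszkiewicz and Sobieszek
proved that $I$ is the sum of a function of the probabilities $\tr\rho P_i$ and
of a term $\sum\tr(\mu P_i)\log\tr(\rho P_i)$ with $\mu$ of trace class. We give
a short proof which quotes only Gleason's theorem in finite dimension. In
particular, it does not use their classification of additive entropies on a
probability space. Combined with a theorem of Dorofeev and Sherstnev, the proof
also shows that the continuity assumption implies the boundedness assumption.
\end{abstract}

\maketitle

\section{Preliminaries and main results}\label{sec:prelim}

Fix an infinite-dimensional separable complex Hilbert space $H$ and a positive
operator $\rho$ on $H$ of trace one, not necessarily faithful. We call
$\rho(P)=\tr\rho P$ the \textbf{mass} of the projection $P$. We write $\hat x$
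for the projection onto the line through $x\ne0$, and $\lambda$ for Lebesgue
measure. Logarithms are to base~$2$.

Let $\cP$ consist of $0$, $1$ and the projections of infinite rank and infinite
corank. A \textbf{partition} is a sequence $\bP=(P_1,\dots,P_n)$ in $\cP$ with
sum $1$. Equivalently, it is a finite sequence of projections with sum $1$, each
of them zero or of infinite rank. Two partitions are \textbf{physically
independent} if $P_iQ_j=Q_jP_i$ and $\rho(P_iQ_j)=\rho(P_i)\rho(Q_j)$ for all
$i,j$. Their product is then $\bP\cdot\bQ=(P_iQ_j)_{i,j}$. The following notions
come from \cite{PS1}.

\begin{df}
An \textbf{information} is a real function $I$ on partitions, invariant under
reordering, such that $I(\bP\cdot\bQ)=I(\bP)+I(\bQ)$ whenever $\bP,\bQ$ are
physically independent and $\bP\cdot\bQ$ is a partition.
\end{df}

\begin{df}
An information $I$ is \textbf{continuous} if
$I(P_k,P_k^\perp)\to I(P,P^\perp)$ whenever $P,P_1,P_2,\ldots\in\cP$ commute
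with one another, $0<\rho(P)<1$ and $\rho(|P-P_k|)\to0$. It is \textbf{bounded}
if, for each $0<t<1$, the function $I(P,P^\perp)$ is bounded on
$\{P\in\cP:\rho(P)=t\}$.
\end{df}

\begin{df}
A \textbf{symmetric information} is a real function $I_s$ on finite probability
vectors (zero entries allowed), invariant under reordering, such that
$I_s\big((p_iq_j)_{i,j}\big)=I_s(p)+I_s(q)$.
\end{df}

Our subject is the main theorem of Paszkiewicz and Sobieszek \cite{PS1}.

\begin{thm}\label{thm:main}
For every bounded continuous information $I$ there are a symmetric information
$I_s$ and a self-adjoint trace-class operator $\mu$ with $\tr\mu=0$ such that,
for all partitions,
\begin{equation}\label{eq:main}
 I(\bP)=I_s\big(\rho(P_1),\dots,\rho(P_n)\big)
        +\sum_{i=1}^n\tr(\mu P_i)\log\rho(P_i).
\end{equation}
\end{thm}

We shall have $\tr\mu P_i=0$ whenever $\rho(P_i)=0$, and such terms of the sum
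are read as zero. Apart from textbook facts, the proof quotes one result, which
\cite{PS1} also needs.

\begin{thm}[Gleason \cite{G}]\label{thm:Gleason}
Let $G$ be a Hilbert space with $3\le\dim G<\infty$. Every non-negative function
on the projections of $G$ which is additive on orthogonal pairs has the form
$P\mapsto\tr\sigma P$ for a positive operator $\sigma$.
\end{thm}

The only earlier proof of Theorem~\ref{thm:main} known to us is the original
one. It starts from the main theorem of the separate paper \cite{PS2}, which
classifies continuous additive entropies on a nonatomic probability space. That
theorem provides a signed measure and a symmetric information for each
\emph{boolean structure}, that is, each mass-preserving copy in $\cP$ of the
Borel sets of $[0,1)$. A connectedness theorem for boolean structures then shows
that all these objects are consistent.

We construct a single measure directly instead. If \eqref{eq:main} holds, then
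\begin{equation}\label{eq:f}
 f(P)=I(P,P^\perp)\Big/\log\frac{\rho(P)}{1-\rho(P)}
\end{equation}
differs from $\tr\mu P$ by a function of $\rho(P)$ alone, so $f$ is the natural
starting point. Section~\ref{sec:conn} shows that partitions with the same
positive masses are linked by exchanges of subprojections of equal mass.
Section~\ref{sec:descr} expresses the effect of one exchange on $I$ in terms
of~$f$. It follows that $f$ becomes additive once its average over rotations of
a circle is subtracted, and that what remains of $I$ depends only on the masses.
Section~\ref{sec:rem}, which is not needed for Theorem~\ref{thm:main}, answers a
question of \cite{PS1} about boundedness.

Several ideas are borrowed, although we prove everything that we use.
Lemma~\ref{lem:split} is the construction of \cite[Lemma~1]{PS1}. The idea of
obtaining connectedness by a dilation into a common subspace of small mass is
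from \cite[Section~2]{PS1}. Exchanges, and the plan of reducing their effect to
Cauchy's equation, are from \cite[Section~3]{PS2}. Our passage to finite ranks
and to Gleason's theorem is a condensed form of \cite[Lemmas~12 and~13]{PS1};
the shift by a multiple of the rank also appears in \cite{BW}. The savings come
from the four-step path of Lemma~\ref{lem:path} and the induction built on it,
from the explicit function \eqref{eq:f}, and from the average \eqref{eq:h}.

\section{Connectedness of the space of decompositions}\label{sec:conn}

Call a projection \textbf{admissible} if it has infinite rank and positive mass.
Write $V\prec K$ if $V\le K$ and both $V$ and $K-V$ are admissible.

\begin{df}
A \textbf{decomposition} of an admissible projection $K$ is a sequence
$(K_1,\dots,K_n)$ of admissible projections with sum $K$. Its \textbf{type} is
$(\rho(K_1),\dots,\rho(K_n))$. An \textbf{exchange} replaces two terms $K_i,K_j$
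by $K_i-V+W$ and $K_j-W+V$, where $V\prec K_i$, $W\prec K_j$ and
$\rho(V)=\rho(W)$.
\end{df}

Exchanges are reversible and preserve the type.

\begin{thm}\label{thm:conn}
Any two decompositions of an admissible projection which have the same type are
linked by finitely many exchanges.
\end{thm}

We need two lemmas. The first will often be used without mention.

\begin{lem}\label{lem:split}
For every projection $K$ of infinite rank there is a projection-valued measure
$B$ on $[0,1)$ such that $B([0,1))=K$, $\rho(B(A))=\lambda(A)\rho(K)$, and
$B(A)$ has infinite rank whenever $\lambda(A)>0$. In particular, $K$ can be
split into finitely many projections of infinite rank which carry any prescribed
positive fractions of its mass.
\end{lem}

\begin{proof}
The compact positive operator $K\rho K$ on $KH$ has an orthonormal eigenbasis
$(e_k)_{k\in\mathbb Z}$. Identify $KH$ with $L^2[0,1)$ by sending $e_k$ to
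$e^{2\pi ikx}$, and let $B(A)$ be multiplication by $1_A$. Then
$\langle B(A)e_k,e_k\rangle=\lambda(A)$ for all $k$, which gives the stated mass.
\end{proof}

Put $\Gamma(K,s)=\{E\prec K:\rho(E)=s\}$. Call $E,E'\in\Gamma(K,s)$
\textbf{adjacent} if they are orthogonal and $E+E'\prec K$.

\begin{lem}\label{lem:path}
If $K$ is admissible and $0<s\le\rho(K)/10$, then any $E,F\in\Gamma(K,s)$ are
joined by a path $E,E_1,E_2,E_3,F$ in which consecutive members are adjacent.
\end{lem}

\begin{proof}
After compressing $\rho$ to $KH$ and normalising, we may assume that $K=1$.
Choose finitely many orthonormal vectors in $E^\perp H$ whose span has mass
greater than $s$. Continue them to an infinite orthonormal sequence, taking the
new vectors alternately from $F^\perp H$ and $E^\perp H$. This is possible
because each step imposes finitely many linear conditions on an
infinite-dimensional space. We obtain mutually orthogonal projections
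$X\le E^\perp$ and $Y\le F^\perp$ of infinite rank, with $\rho(X)>s$.

Take $E_1\prec X$ of mass $s$. Split $Y$ into ten parts of infinite rank and
equal mass, and let $T$ be one of them. Then $\rho(T)\le1/10$, and $T$ is
orthogonal to both $E_1$ and $F$. Let $U$ be an isometry of $T^\perp H$ onto
$TH$. For a projection $C\le T^\perp$, let $C^\pm$ be the projection onto
$\{x\pm Ux:x\in CH\}$. Then $C^\pm\le C+T$, and $C^+\perp D^-$ for all
$C,D\le T^\perp$. With $|x|^2=\langle\rho x,x\rangle$ we have
$|x|^2\le2|x\pm Ux|^2+2|Ux|^2$. Summing this over an orthonormal basis of $CH$
gives
\begin{equation}\label{eq:mass}
 \rho(C)\le4\rho(C^\pm)+2\rho(T).
\end{equation}

The projections $C=T^\perp-E_1\ge X-E_1$ and $D=T^\perp-F\ge Y-T$ have infinite
rank and mass at least $8/10$. Hence $C^+$ and $D^-$ have infinite rank and, by
\eqref{eq:mass}, mass at least $3/20>s$. Take $E_2\prec C^+$ and $E_3\prec D^-$
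of mass $s$. The four adjacencies follow from $E\perp X$, $E_1\perp C^+$,
$E_2\perp D^-$ and $F\perp D^-$, since $X-E_1$, $C^+-E_2$ and $D^--E_3$ are
admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conn}]
We use induction on the number $n$ of terms, the case $n=1$ being trivial. Fix
$p_2,\dots,p_n>0$. For $t\ge0$ let $S(t)$ be the assertion for the type
$(t,p_2,\dots,p_n)$ and all $K$, where for $t=0$ the first term is understood to
be the zero projection. Thus $S(0)$ is the inductive hypothesis. It suffices to
show that $S(t)$ implies $S(t+s)$ whenever $0<s\le p_2/10$.

Let $K$ be admissible of mass $t+s+p_2+\dots+p_n$. For $E\in\Gamma(K,s)$ let
$\mathcal D(E)$ be the set of all $(E+L_1,L_2,\dots,L_n)$, where $(L_i)$ is a
decomposition of $K-E$ of type $(t,p_2,\dots,p_n)$. Every decomposition of $K$
of type $(t+s,p_2,\dots,p_n)$ lies in some $\mathcal D(E)$. By $S(t)$, any two
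members of one $\mathcal D(E)$ are linked.

If $E,E'$ are adjacent, take a decomposition $(M_i)$ of $K-E-E'$ of type
$(t,p_2-s,p_3,\dots,p_n)$. Two exchanges, each of one half of $E$ for one half
of $E'$, lead from
\[
 (E+M_1,\,E'+M_2,\,M_3,\dots)\in\mathcal D(E)
 \quad\text{to}\quad
 (E'+M_1,\,E+M_2,\,M_3,\dots)\in\mathcal D(E').
\]
Lemma~\ref{lem:path} now gives $S(t+s)$.
\end{proof}

\section{Description of quantum information}\label{sec:descr}

Let $I$ be a continuous information. Call $P$ \textbf{small} if $P\in\cP$ and
$0<\rho(P)<1/2$, and define $f(P)$ for small $P$ by \eqref{eq:f}. The
projections $V,W$ of any exchange are small.

\begin{lem}\label{lem:exchange}
Let $\bP$ be a partition whose non-zero terms are admissible, and let $\bP'$
arise from it by the exchange of $V\prec P_i$ and $W\prec P_j$. Then
\begin{equation}\label{eq:exchange}
 I(\bP')-I(\bP)=\big(f(W)-f(V)\big)\log\frac{\rho(P_i)}{\rho(P_j)}.
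\end{equation}
\end{lem}

\begin{proof}
Put $s=\rho(V)$. Assign consecutive subintervals of $[0,1)$ to $V$, $P_i-V$, the
other non-zero terms of $\bP$, $P_j-W$ and $W$, with lengths equal to the
masses. Lemma~\ref{lem:split}, rescaled to each interval, gives a
projection-valued measure on $[0,1)$ under which $\lambda$ corresponds to
$\rho$. In this proof a \emph{set} is a finite union of intervals $[u,v)$, and
we identify sets with their projections. Thus $V=[0,s)$ and $W=[1-s,1)$.
Non-empty sets have infinite rank, so $I$ is defined on all partitions of
$[0,1)$ into sets and is additive on independent ones.

Let $X,Y$ be disjoint sets of the same measure $r\in(0,1/2)$. Let $\tau$ be a
piecewise translation which interchanges them and fixes all other points. A
partition $\bA$ \emph{separates} $X,Y$ if they lie in distinct cells $A_X,A_Y$.
In that case put
\[
 \ell(\bA)=\log\frac{\lambda(A_X)}{\lambda(A_Y)},\qquad
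 \delta(\bA)=I(\tau\bA)-I(\bA).
\]
Note that $|\ell(\bA)|\le a:=\log\frac{1-r}{r}$. If independent partitions
$\bA,\bC$ both separate $X,Y$, then, as $\tau$ preserves measure,
\begin{equation}\label{eq:add}
 \ell(\bA\cdot\bC)=\ell(\bA)+\ell(\bC),\qquad
 \delta(\bA\cdot\bC)=\delta(\bA)+\delta(\bC).
\end{equation}

\emph{Step 1: if $\ell(\bA)=0$, then $\delta(\bA)=0$.}
The sets $X$ and $Y$ fill the same fraction of their cells. Let $C$ consist of
$X$, $Y$ and that fraction of every other cell. Then $\bC=(C,C^c)$ is
independent of $\bA$ and of $\tau\bA$, and the products $\bA\cdot\bC$ and
$(\tau\bA)\cdot\bC$ differ only in the order of the cells $X,Y$. Hence
$I(\bA)=I(\tau\bA)$.

\emph{Step 2: $\delta(\bA)$ depends only on $X$, $Y$ and $\ell(\bA)$.}
Cut $X$ and $Y$ into pieces $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$ of measure
$r/N\le r^2$. Let $\tau_k,\ell_k,\delta_k$ refer to the pair $X_k,Y_k$. With
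$\bA_k=\tau_{k-1}\cdots\tau_1\bA$ we have
\begin{equation}\label{eq:tele}
 \delta(\bA)=\sum_{k=1}^N\delta_k(\bA_k),\qquad \ell_k(\bA_k)=\ell(\bA).
\end{equation}
The pieces are small enough for the following to hold.
\begin{itemize}
\item[$(*)$] If $X_k,Y_k$ lie in distinct cells of a partition $\bD$, both of
measure at least $r$, and $|x|\le a$, then some partition $\bC$ independent of
$\bD$ separates $X_k,Y_k$ and has $\ell_k(\bC)=x$.
\end{itemize}
Indeed, $c=2^x/(1+2^x)$ lies in $[r,1-r]$. So a set $C$ can take the fraction
$c$ of each cell of $\bD$ while containing $X_k$ and missing $Y_k$, and we put
$\bC=(C,C^c)$.

Now let $\ell(\bA)=\ell(\bA')=-x$, and apply $(*)$ to the common refinement of
$\bA_k$ and $\bA'_k$. Its cells containing $X_k$ and $Y_k$ have measure at least
$r$, since they contain the images of $X$ and $Y$ under
$\tau_{k-1}\cdots\tau_1$. Step~1 and \eqref{eq:add} give
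$\delta_k(\bA_k)=-\delta_k(\bC)=\delta_k(\bA'_k)$. By \eqref{eq:tele},
$\delta(\bA)=\delta(\bA')$.

\emph{Step 3: linearity.}
Take $X=V$ and $Y=W$. By Step~2, applied to this pair and to each pair of
pieces, we can write $\delta=\psi\circ\ell$ and $\delta_k=\psi_k\circ\ell_k$.
The partitions $([0,u),[u,1))$ with $s\le u\le1-s$, together with the continuity
of $I$, show that $\psi$ is defined and continuous on all of $[-a,a]$. On this
interval $\psi=\sum_k\psi_k$, by \eqref{eq:tele}.

Let $x,y,x+y\in[-a,a]$. Apply $(*)$ to a partition $\bD$ which separates $X,Y$
and has $\ell(\bD)=y$. Then \eqref{eq:add} gives
$\psi_k(x+y)=\psi_k(x)+\psi_k(y)$, and summing over $k$ gives the same identity
for $\psi$. Being continuous, $\psi$ is therefore linear. The partition
$(V,V^\perp)$ has $\ell=\log\frac{s}{1-s}$ and
$\delta=I(W,W^\perp)-I(V,V^\perp)$, so the slope of $\psi$ is $f(W)-f(V)$.
Evaluating $\delta$ at $\bP$ gives \eqref{eq:exchange}.
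\end{proof}

Applied to $(P,P^\perp)$, the lemma says that
\begin{equation}\label{eq:fexchange}
 f(P-V+W)-f(P)=f(W)-f(V)
\end{equation}
whenever $P$ is small, $V\prec P$, $W\prec P^\perp$ and $\rho(V)=\rho(W)$.

Fix a measure $B$ as in Lemma~\ref{lem:split} for $K=1$, and let $B_{\theta,t}$
be its value on the arc $[\theta,\theta+t)$ modulo $1$. Since $I$ is continuous,
$f(B_{\theta,t})$ is jointly continuous in $\theta$ and $t\in(0,1/2)$. Define
\begin{equation}\label{eq:h}
 h(t)=\int_0^1f(B_{\theta,t})\,d\theta,\qquad
 \m(P)=f(P)-h(\rho(P))\quad\text{for small }P.
\end{equation}
Then $h$ is continuous, and $\m(B_{\theta,t})$ has mean zero in $\theta$.

\begin{lem}\label{lem:measure}
The function $\m$ extends to a real function on all projections which is
additive on orthogonal pairs. The extension vanishes at $1$ and at all
projections of infinite rank and mass zero. For every projection $P$ and every
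orthonormal basis $(e_k)$ of $PH$,
\begin{equation}\label{eq:frame}
 \m(P)=\sum_k\m(\hat e_k).
\end{equation}
\end{lem}

\begin{proof}
\emph{Small projections.}
Fix $s,t>0$ with $s+t<1/2$, and consider $f(P+Q)-f(P)-f(Q)$ for decompositions
$(P,Q,R)$ of $1$ of type $(s,t,1-s-t)$. By \eqref{eq:fexchange}, an exchange
alters two of the three terms of this expression, and the two changes cancel.
By Theorem~\ref{thm:conn} the expression is constant. Taking $P=B_{\theta,s}$,
$Q=B_{\theta+s,t}$ and integrating over $\theta$, we find that the constant is
$h(s+t)-h(s)-h(t)$. Thus $\m(P+Q)=\m(P)+\m(Q)$ whenever $P$, $Q$ and $P+Q$ are
small.

\emph{Infinite rank.}
Given an admissible $K$, decompose it into small projections $K_i$ (three parts
of equal mass will do) and put $\m(K)=\sum\m(K_i)$. By the preceding paragraph
this sum is unchanged by refinement, and hence by exchanges. Two decompositions
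of types $p$ and $q$ have refinements of the same type
$(p_iq_j/\rho(K))_{i,j}$, so $\m(K)$ is well defined by Theorem~\ref{thm:conn}.
It is clearly additive. Integrating
$\m(1)=\sum_{j=0}^2\m(B_{\theta+j/3,1/3})$ over $\theta$ gives $\m(1)=0$.

For $N$ of infinite rank and mass zero put $\m(N)=0$. Let $K\perp N$ be
admissible, and let $K_1$ be one of three equal parts of $K$. Continuity of $I$,
applied to a constant sequence, gives $f(K_1+N)=f(K_1)$, so $\m(K+N)=\m(K)$.
Thus $\m$ is additive on all projections of infinite rank.

\emph{Finite rank.}
For $E$ of finite rank put $\m(E)=-\m(E^\perp)$. If $A\perp E$ has infinite
rank, split it into parts $A_1,A_2$ of infinite rank. Then $D=(E+A_1)^\perp$ has
infinite rank and $E^\perp=A_1+D$, so
\[
 \m(E+A_1)=-\m(D)=\m(E)+\m(A_1).
\]
Adding $\m(A_2)$ gives $\m(E+A)=\m(E)+\m(A)$. If $E\perp E'$ both have finite
rank, two applications of this give $\m(E)+\m(E')+\m((E+E')^\perp)=\m(1)=0$,
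which is the remaining case of additivity.

\emph{Formula \eqref{eq:frame}.}
Only infinite bases need attention. By additivity we may treat the even and odd
vectors separately and discard finitely many of them. So assume that $P^\perp$
has infinite rank and $\rho(P)<1/4$. Take $A\prec P^\perp$ of mass $1/4$. The
small projections $A+\hat e_1+\dots+\hat e_k$ increase to the small projection
$A+P$. By the continuity of $I$ and $h$, their values under $\m$ tend to
$\m(A+P)$. It remains to subtract $\m(A)$.
\end{proof}

\begin{lem}\label{lem:bounded}
If the continuous information $I$ is bounded, then $\m$ is bounded.
\end{lem}

\begin{proof}
Let $|f|\le M$ on $\Gamma(1,1/3)$, and let $0<s\le1/10$. For adjacent
$V,W\in\Gamma(1,s)$ choose $A\prec(V+W)^\perp$ of mass $1/3-s$. Then
\[
 |\m(V)-\m(W)|=|f(A+V)-f(A+W)|\le2M.
\]
By Lemma~\ref{lem:path}, $|\m(P)-\m(B_{\theta,s})|\le8M$ for all
$P\in\Gamma(1,s)$, and averaging over $\theta$ gives $|\m(P)|\le8M$. Every
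admissible projection is a sum of ten such projections. The definition of $\m$
on the remaining projections now gives $|\m|\le80M$ everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:bounded}, $|\m|\le c$ for some $c$. On each subspace of finite
dimension at least $3$, apply Theorem~\ref{thm:Gleason} to
$\m(P)+c\rank P$. It shows that $x\mapsto\|x\|^2\m(\hat x)$, with value $0$ at
$0$, is a Hermitian quadratic form on each such subspace, and hence on $H$. This
form is bounded, so it equals $\langle\mu x,x\rangle$ for a bounded self-adjoint
operator $\mu$. Formula \eqref{eq:frame}, applied to the spectral projections of
$\mu$ for $[0,\infty)$ and $(-\infty,0)$, shows that $\mu$ is of trace class.
The same formula then gives $\m(P)=\tr\mu P$ for all $P$. In particular
$\tr\mu=0$. Put
\[
 J(\bP)=I(\bP)-\sum_{i:\,\rho(P_i)>0}\m(P_i)\log\rho(P_i).
\]
Since $\m$ is additive and vanishes on members of $\cP$ of mass zero, the
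subtracted sum is an information. Hence so is $J$.

We claim that $J(\bP)$ depends only on the sequence of masses. Suppose first
that $\bP$ has a term $N\ne0$ of mass zero. Replace this term by $0$ and add $N$
to a term of positive mass, obtaining a partition $\bP'$ with the same masses.
Both $\bP$ and $\bP'$ are physically independent of $(N,N^\perp)$, and the two
products are the same partition up to order. So $J(\bP)=J(\bP')$. We may
therefore restrict attention to partitions whose non-zero terms are admissible.
For these, Lemma~\ref{lem:exchange} shows that $J$ is unchanged by exchanges,
because $\m(W)-\m(V)=f(W)-f(V)$. The claim follows from Theorem~\ref{thm:conn}.

By Lemma~\ref{lem:split}, every probability vector is the sequence of masses of
a partition. Hence $I_s(\rho(P_1),\dots,\rho(P_n))=J(\bP)$ defines a function
$I_s$ which is invariant under reordering and satisfies \eqref{eq:main}.
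Finally, given probability vectors $p$ and $q$, take a partition $(R_{ij})$ with
$\rho(R_{ij})=p_iq_j$. Its row sums and its column sums are physically
independent partitions with product $(R_{ij})$. Therefore
$I_s\big((p_iq_j)_{i,j}\big)=I_s(p)+I_s(q)$.
\end{proof}

\section{Remarks on boundedness}\label{sec:rem}

The first question in \cite[Section~4.1]{PS1} asks whether a continuous
information must be bounded. In the proof above, boundedness of $I$ entered only
through Lemma~\ref{lem:bounded}. That lemma can be replaced by the following
deeper result.

\begin{thm}[Dorofeev and Sherstnev \cite{DS}; see also {\cite[Chapter~3]{D}}]
\label{thm:DS}
A real-valued function on the projections of an infinite-dimensional Hilbert
space which is completely additive on orthogonal families is bounded.
\end{thm}

\begin{crr}
Every continuous information has the form \eqref{eq:main} and is bounded.
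\end{crr}

\begin{proof}
Lemma~\ref{lem:measure} uses only continuity. The series \eqref{eq:frame}
converges in every order, hence absolutely, and so it may be regrouped. Thus
$\m$ is countably additive, and completely additive because $H$ is separable.
By Theorem~\ref{thm:DS} it is bounded, and the proof of Theorem~\ref{thm:main}
applies. For $P\in\cP$ of mass $t\in(0,1)$, formula \eqref{eq:main} then gives
\[
 |I(P,P^\perp)|\le|I_s(t,1-t)|+\|\mu\|_1\Big|\log\frac{t}{1-t}\Big|.\qedhere
\]
\end{proof}

\end{document}
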